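# On the Echo State Property and Universality of Gaussian Reservoirs up to Spectral Radius One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study echo state networks whose reservoir matrix has independent Gaussian entries. In practice this matrix is scaled to have spectral radius below one. The rule is false for general matrices, and for Gaussian matrices the classical sufficient condition stops at spectral radius one half. We first prove that the rule is correct for large Gaussian reservoirs. At any spectral radius below one, with probability exponentially close to one, the network forgets every initial state under every input sequence, at a geometric rate independent of its size. We then show that in the same range the network with a linear readout is a universal approximator of fading memory filters. We also prove that the constant one is optimal. Beyond the mean-field edge of chaos, which tends to one as the bias vanishes, all equilibria of a tanh reservoir are unstable and the echo state property fails.

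## 1 Introduction

Echo state networks have been a standard tool for learning from time series since the report of Jaeger (2001). A large recurrent network, the reservoir, is drawn at random and never trained. Only a linear readout of its state is fitted.

In this paper we consider reservoirs of the form
$$
h_t=gWx_{t-1}+Bu_t,\qquad x_t=(1-a)x_{t-1}+a\,\sigma(h_t). \tag{1}
$$
Here $u_t$ is the input, $x_t\in\mathbb R^N$ is the state, $a\in(0,1]$ is the leak rate, and $W$ has independent $\mathcal N(0,1/N)$ entries. As $N\to\infty$, the spectral radius of $gW$ tends to the gain $g$, while its operator norm tends to $2g$.

A readout defines a function of the input only if the state is determined by the input history. This is the echo state property. The method therefore rests on the following question: *for which gains does a large random reservoir have the echo state property, and is it then a universal approximator?*

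Jaeger (2001) proved that the property holds when $\|gW\|<1$. He also proved that it fails for tanh networks without bias or leak when the spectral radius exceeds one and the zero input is allowed. This leaves the range $1/2\le g<1$, where reservoirs are commonly operated. Practitioners rely on the rule that spectral radius below one is enough (Lukoševičius, 2012). Buehner and Young (2006) refined the norm condition by diagonal scaling. Yildiz et al. (2012) constructed reservoirs of spectral radius below one without the echo state property, so any proof of the rule must use randomness.

Zhang et al. (2012) studied this gap for random matrices and showed that one step of the dynamics contracts with high probability when $g<1$. Such an estimate holds for a given pair of states. It cannot hold for all pairs at once when $g>1/2$, because a bias-free tanh network expands the top singular direction of $W$ near the origin. Mean-field theory (Sompolinsky et al., 1988; Moynot and Samuelides, 2002; Wainrib and Galtier, 2016) also predicts stability. It describes initial states independent of $W$, with $N\to\infty$ at a fixed time horizon. It does not exclude a second attractor with an exponentially small basin.

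The theory of universality has a similar gap. Grigoryeva and Ortega (2018) proved that some echo state network approximates any given fading memory filter. Gonon et al. (2023) and Li and Yang (2022) treat random reservoirs with a specially designed structure. The reservoir (1) has an infinite-width kernel (Hermans and Schrauwen, 2012; Dong et al., 2020). Using this kernel for infinite input histories requires the kind of uniform stability asked for above.

Our contributions are the following.

1. We prove the spectral radius rule for Gaussian reservoirs. For every $g<1$ the echo state property holds with high probability, with the optimal exponential rate of forgetting (Theorem 1 and Corollary 1).
2. We prove that the reservoir without leak is universal in the whole range $0<g<1$ (Theorem 2).
3. We prove that tanh reservoirs with bias lose the echo state property beyond the edge of chaos (Theorem 3). Hence neither result extends to any $g>1$ (Corollary 2).

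Section 2 fixes the notation. Sections 3, 4 and 5 present the three results in this order. The proofs of the theorems are in the appendices.

## 2 Preliminaries on Random Reservoirs

We assume throughout that $\sigma$ is twice continuously differentiable with
$$|\sigma|\le1,\qquad |\sigma'|\le 1,\qquad |\sigma''|\le K .$$
The main example is $\tanh$. States lie in the cube $[-1,1]^N$, which (1) preserves.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Single bars denote normalized norms. For $x,y\in\mathbb R^N$ and $X\in\mathbb R^{N\times n}$,
$$|x|=\frac{\|x\|}{\sqrt N},\qquad \langle x,y\rangle=\frac{x\cdot y}N,\qquad |X|_F=\frac{\|X\|_F}{\sqrt N},\qquad |X|_{\rm op}=\frac{\|X\|}{\sqrt N}.$$

Inputs take values in a compact set $U\subset[-1,1]^p$, with $p$ fixed. The input matrix satisfies $|Bu|\le R\|u\|_\infty$ for all $u\in\mathbb R^p$, with $R$ fixed. Our bounds are uniform over such $B$, so $B$ may also be random and independent of $W$. A bias corresponds to an input coordinate that always equals $1$.

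**Definition 1.** The reservoir has the *echo state property* if for every $(u_t)_{t\le0}$ in $U$ there is exactly one sequence $(x_t)_{t\le0}$ in $[-1,1]^N$ satisfying (1).

An event holds *with overwhelming probability* if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$. We use three standard facts.

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
- An $N\times n$ standard Gaussian matrix has norm greater than $\sqrt N+\sqrt n+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). In particular, $\|W\|\le3$ with overwhelming probability.
- In probability, the eigenvalue distribution of $W$ tends to the uniform law on the unit disc (Tao and Vu, 2010), and the spectral radius $\operatorname{spr}(W)$ tends to $1$ (Geman, 1986).

## 3 Echo State Property of Random Reservoirs

Our main result is a contraction estimate that is uniform in the states, the inputs and time.

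**Theorem 1.** *Let $0<\rho<1$ and $1-a+a\rho<r<1$. There is a constant $C$, independent of $N$, such that the following holds with overwhelming probability. For every $g\in[0,\rho]$, any two trajectories of (1) driven by the same input satisfy*
$$|x_t-x_t'|\le Cr^t\,|x_0-x_0'|\qquad\text{for all }t\ge0.$$
*In particular, the reservoir has the echo state property.*

The initial states and the input may be chosen with full knowledge of $W$. The range of $r$ cannot be extended below $1-a+a\rho$. Indeed, a tanh reservoir with zero input has Jacobian $(1-a)I+agW$ at the origin, and its spectral radius tends to $1-a+ag$.

Because Theorem 1 is uniform in $g$, it covers the usual recipe, in which $W$ is divided by its own spectral radius.

**Corollary 1.** *Let $\sigma=\tanh$ and $0\in U$, and use the reservoir matrix $\rho W/\operatorname{spr}(W)$. The probability of the echo state property tends to $1$ if $\rho<1$, and to $0$ if $\rho>1$.*

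For $\rho<1$, the gain $\rho/\operatorname{spr}(W)$ is at most $(1+\rho)/2$ with probability tending to one, and Theorem 1 applies. For $\rho>1$, the Jacobian at the origin has an eigenvalue near $1-a+a\rho>1$. This excludes the echo state property, as Jaeger observed (see Lemma 7).

The difficulty in Theorem 1 is that $W$ stretches some vectors by a factor close to $2$, and a trajectory chosen after $W$ might keep visiting them. We rule this out in three steps.

First, we bound how much $W$ can stretch the span of a trajectory, in terms of how nearly the trajectory returns to its starting point (Lemma 4). The proof averages a measure on noisy closed trajectories over $W$. This averaging is the device behind the large deviation results of Ben Arous and Guionnet (1995). The additional point here is that every exact trajectory, however atypical, carries a controlled amount of this measure.

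Second, we use this bound twice (Lemma 5). With no return assumed, it confines a long trajectory near a subspace of bounded dimension, which forces a near return. Applied to that return, it shows that two trajectories with the same input must come close to each other.

Third, we prove contraction near the trajectory started at zero (Lemma 6). The details are in Appendix B.

## 4 Universality of Random Reservoirs

In this section $a=1$, and the reservoir is
$$x_t=\sigma(gWx_{t-1}+Au_t+b),\qquad u_t\in[-1,1]^d. \tag{2}$$
The entries of $A$ and $b$ are independent $\mathcal N(0,\alpha^2)$ and $\mathcal N(0,\beta^2)$ variables, independent of $W$.

Let $\mathcal U$ be the set of histories $u=(u_t)_{t\le0}$, which is compact in the product topology. Causal time-invariant filters with fading memory correspond to functions in $C(\mathcal U)$. When the echo state property holds, we write $x(u)$ for the state at time $0$. The reservoir is random, so we define universality in probability.

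**Definition 2.** The reservoir (2) is *universal* if for every $F\in C(\mathcal U)$ and $\epsilon>0$, with probability tending to one, it has the echo state property and some $w\in\mathbb R^N$ satisfies
$$\sup_{u\in\mathcal U}|w\cdot x(u)-F(u)|\le\epsilon.$$

**Theorem 2.** *If $\sigma$ is not constant, $\alpha,\beta>0$ and $0<g<1$, then the reservoir (2) is universal.*

By time invariance, the same readout is accurate at all times along every input sequence.

Theorem 1 makes the maps $u\mapsto x(u)$ equicontinuous in $N$, which reduces the claim to the universality of the limiting kernel. For that step we adapt the duality argument that Sun et al. (2018) give for feedforward random features. It combines the criterion of Micchelli et al. (2006) with the theorem of Leshno et al. (1993). The proof is in Appendix C.

## 5 Instability of Reservoirs Above Spectral Radius One

With a bias, the origin is no longer an equilibrium, and the argument for Corollary 1 does not apply. We must instead examine all equilibria, whose locations depend on $W$.

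Let $\sigma=\tanh$, $\beta>0$ and $\zeta\sim\mathcal N(0,1)$. The equation
$$q=g^2\,\mathbb E\,\sigma(\sqrt q\,\zeta)^2+\beta^2 \tag{3}$$
has a unique positive solution, because the right side divided by $q$ decreases strictly from $\infty$ to $0$. Put
$$\chi(g,\beta)=g^2\,\mathbb E\,\sigma'(\sqrt q\,\zeta)^2 .$$
The curve $\chi=1$ is the edge of chaos of mean-field theory.

**Theorem 3.** *Let $\sigma=\tanh$ and $a\in(0,1]$. Drive (1) by the constant $Bu_t=b$, where $b\sim\mathcal N(0,\beta^2I)$ is independent of $W$. If $\chi(g,\beta)>1$, then with overwhelming probability the Jacobian at every equilibrium has spectral radius greater than one, and the echo state property fails.*

The proof, in Appendix D, is a weighted Kac–Rice count. Wainrib and Touboul (2013) estimated the mean number of equilibria of random neural networks by this formula. Ben Arous et al. (2021) used it to study the absence of stable equilibria for isotropic Gaussian vector fields.

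**Corollary 2.** *Let $\sigma=\tanh$. If $0<g<1$, the reservoir (2) is universal for all $\alpha,\beta>0$. If $g>1$, it is not universal for any sufficiently small $\beta>0$.*

To see the second claim, let $\beta\to0$. The solution of (3) decreases to the positive solution $q_0$ of $q_0=g^2\mathbb E\sigma(\sqrt{q_0}\zeta)^2$. Hence
$$\chi\to \frac{q_0\,\mathbb E\sigma'(\sqrt{q_0}\zeta)^2}{\mathbb E\sigma(\sqrt{q_0}\zeta)^2}.$$
This limit exceeds $1$ by the Gaussian Poincaré inequality, since $\tanh$ is odd and not linear. Now apply Theorem 3 to the zero input.

## 6 Conclusion

For large Gaussian reservoirs, spectral radius below one guarantees the echo state property and, without leak, universality. No larger constant works for all bias scales.

We do not decide the case $g=1$ or, for a fixed positive bias, the gains between $1$ and the edge of chaos. The size that our proof requires of $N$ is far beyond practical values. Better constants, sparse matrices and nonsmooth activations remain to be studied.

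## Appendix A. Auxiliary Results on Gaussian Matrices

The first lemma is the usual Gaussian conditioning argument; see Bolthausen (2014). Call $v_1,\dots,v_n\in\mathbb R^N$, with $n\le N$, *adaptive* if each $v_j$ is a measurable function of $Wv_1,\dots,Wv_{j-1}$ and of an auxiliary variable independent of $W$.

**Lemma 1.** *For adaptive $v_1,\dots,v_n$ there are orthonormal $o_1,\dots,o_n$, whose span contains every $v_j$, such that $\Xi=\sqrt N\,[Wo_1,\dots,Wo_n]$ is a standard Gaussian matrix independent of the auxiliary variable. In particular, with probability at least $1-e^{-Ns^2/2}$,*
$$|Wv_j|\le(1+\sqrt{n/N}+s)\,|v_j|\quad\text{for all }j.$$

*Proof.* Condition on the auxiliary variable and apply the Gram–Schmidt process. If $v_j$ lies in the previous span, choose $o_j$ orthogonal to that span by a fixed measurable rule. Then $o_j$ is a function of $Wo_1,\dots,Wo_{j-1}$. By induction and rotation invariance, given these vectors, the restriction of $\sqrt N\,W$ to $\{o_1,\dots,o_{j-1}\}^\perp$ is still standard Gaussian. So $\sqrt N\,Wo_j$ is standard Gaussian and independent of the earlier columns. The last claim is the norm bound for $\Xi$. ∎

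A *word of length $k$* is a matrix $P=WD_1WD_2\cdots WD_k$, where each $D_j$ is diagonal with entries in $[-1,1]$. For a square matrix $P$ with rows $P_i$, define the norm
$$\|P\|_*=\Big(\frac1N\sum_i\|P_i\|^4\Big)^{1/4}.$$

**Lemma 2.** *Fix $T$ and $\delta>0$. With overwhelming probability, $\|W\|\le3$, and every word $P$ of length $1\le k\le T$ satisfies $\|P\|_*\le2$ and $|\operatorname{tr}P|\le\delta N$.*

*Proof.* Let $\bar W$ be the Frobenius projection of $W$ onto the convex set $\{\|\cdot\|\le3\}$. Then $\bar W=W$ with overwhelming probability. Fix $D_1,\dots,D_k$, and let $\bar P$ be the word formed with $\bar W$.

The $i$th row of $P$ is the transpose of $D_kW^\top\cdots D_1W^\top\mathbf e_i$. By Lemma 1 applied to $W^\top$, its norm is at most $1+o(1)$ with probability $1-o(1)$. By Lemma 1 applied to $W$, we have $|P_{ii}|\le3^k\|\Xi_i\|/\sqrt N$ when $\|W\|\le3$, where $\Xi_i$ is standard Gaussian in $\mathbb R^k$. Since $\|\bar P\|\le3^k$, it follows that
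$$\mathbb E\|\bar P\|_*\le1+o(1),\qquad \mathbb E|\operatorname{tr}\bar P|/N=o(1),$$
uniformly in the $D_j$.

Both $\|\cdot\|_*$ and $|\operatorname{tr}(\cdot)|/N$ are bounded by $N^{-1/4}\|\cdot\|_F$. Their values at $\bar P$ are therefore $k3^kN^{-3/4}$-Lipschitz functions of $\sqrt N\,W$. Each exceeds its mean by a fixed amount with probability at most $e^{-cN^{3/2}}$.

Both are also bounded by the operator norm. So it suffices to consider $D_j$ with entries in a fine grid independent of $N$. There are $e^{O(N)}$ such choices, and a union bound finishes the proof. ∎

Let $p_\epsilon$ be the density of $\mathcal N(0,\epsilon^2I_N)$. Let $\gamma_Q$ be the density of an $N\times n$ matrix with independent $\mathcal N(0,Q)$ rows.

**Lemma 3.** *(i) For fixed $Y,Z\in\mathbb R^{N\times n}$ with columns $y_j,z_j$,*
$$\mathbb E\prod_jp_{\epsilon_j}(z_j-gWy_j)=\gamma_Q(Z),\qquad Q=g^2Y^\top Y/N+\operatorname{diag}(\epsilon_j^2).$$

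*(ii) Let $\mathcal Q$ be a compact set of positive definite $n\times n$ matrices, and let $\kappa>0$. There is a finite set containing, for each $Q\in\mathcal Q$, a matrix $\hat Q$ with $Q\preceq\hat Q\preceq(1+\kappa)Q$. For such a pair, $\gamma_Q\le e^{\kappa nN/2}\gamma_{\hat Q}$.*

*Proof.* In (i), both sides are the density at $Z$ of $gWY$ plus independent Gaussian noise. In (ii), the matrix $(1+\kappa/2)Q_0$ serves all $Q$ near $Q_0$, so finitely many matrices suffice. The density bound follows from $Q^{-1}\succeq\hat Q^{-1}$ and $\det\hat Q\le e^{\kappa n}\det Q$. ∎

## Appendix B. Proof of the Echo State Property

Put $\rho_a=1-a+a\rho$ and $\theta=\sqrt{(1+\rho_a)/2}$, so that
$$\max(\rho,1-a)\le\rho_a<\theta^2<\theta<1 .$$
In Lemmas 4 and 5, the constants $C,C_0,C_1$ depend only on $a,\rho,K,R$. It is essential that they do not depend on $T$ or $\epsilon$.

A *pair* means two trajectories $x^1,x^2$ of (1) with the same input and the same gain $g\le\rho$. Its *state matrix* on $[0,T]$ is the $N\times2T$ matrix $X$ whose column $(t,j)$ is $x^j_{t-1}$, for $1\le t\le T$ and $j=1,2$.

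**Lemma 4.** *Fix $\epsilon\in(0,1]$ and $T\ge1$ with $\theta^T\le\epsilon$. With overwhelming probability, every pair with $|x_0^j-x_T^j|\le2\epsilon^2$ for $j=1,2$ satisfies*
$$|gWX\Pi|_F\le\theta\,|X\Pi|_F+C_0\sqrt\epsilon\,\big(1+|X\Pi|_{\rm op}\big) \tag{4}$$
*for every orthogonal projection $\Pi$ of $\mathbb R^{2T}$.*

For $\epsilon=1$, the hypothesis holds for every pair.

*Proof.* Put $\epsilon_t=\epsilon\theta^t$. Cover the set of parameters $(g,u_1,\dots,u_T)$ by sup-norm balls of radius $\epsilon_T^2$ with centres in that set. Their number does not depend on $N$. It is thus enough to treat the parameters in one ball, with centre $(\hat g,\hat u_1,\dots,\hat u_T)$.

*Step 1: a measure on closed noisy trajectories.* Let $\omega=(y_0^j,z_1^j,\dots,z_T^j)_{j=1,2}$, with all components in $\mathbb R^N$, and set
$$y_t^j=(1-a)y_{t-1}^j+a\sigma(z_t^j).$$
Let $Y$ and $Z$ be the matrices whose columns $(t,j)$ are $y^j_{t-1}$ and $z_t^j-B\hat u_t$. Define
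$$m(d\omega)=\prod_{j=1}^2\Big[p_{\epsilon_0}(y_0^j-y_T^j)\prod_{t=1}^Tp_{\epsilon_t}\big(z_t^j-\hat gWy_{t-1}^j-B\hat u_t\big)\Big]d\omega .$$
This measure depends on $W$, but not on any particular pair.

*Step 2: every pair carries mass.* Fix $W$ in the event of Lemma 2, and fix a pair as in the statement. We claim that, for a suitable $C_1$,
$$m(\mathcal G)\ge\tfrac12e^{-C_1\epsilon N},\qquad \mathcal G=\{\omega:|Y-X|_F+|Z-gWX|_F\le C_1\epsilon\}. \tag{5}$$

We perturb the two trajectories independently and suppress the index $j$. Let $\xi_0,\dots,\xi_T$ be independent standard Gaussian vectors, and let $D_t=\operatorname{diag}\sigma'(h_t)$. Define
$$f_0=\epsilon_0\xi_0,\qquad e_t=gWf_{t-1}+\epsilon_t\xi_t,\qquad f_t=(1-a)f_{t-1}+aD_te_t .$$
Let $\nu$ be the law of $\omega$ when $y_0=x_0+f_0$ and $z_t=h_t+e_t$. The map from $(\epsilon_t\xi_t)_t$ to $\omega$ is affine and triangular with unit diagonal. Hence $\nu$ has density $\prod_{j,t}p_{\epsilon_t}(\epsilon_t\xi_t^j)$. In this step, expectations are over the $\xi_t$, and $[v]=(\mathbb E|v|^2)^{1/2}$.

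Put $J_t=(1-a)I+agD_tW$. For $k<t$, the coefficient of $\epsilon_k\xi_k$ in $e_t$ is
$$gWJ_{t-1}\cdots J_{k+1}D_k',$$
where $D_0'=I$ and $D_k'=aD_k$ for $k\ge1$. This is a nonnegative combination of words, of total weight at most $\rho_a^{t-k}$.

For any matrix $P$ and a standard Gaussian vector $\xi$, we have $\mathbb E\frac1N\sum_i(P\xi)_i^4=3\|P\|_*^4$. Lemma 2 and Minkowski's inequality therefore give
$$\Big(\mathbb E\frac1N\sum_ie_{t,i}^4\Big)^{1/4}\le C\sum_{k\le t}\rho_a^{t-k}\epsilon_k\le C\epsilon_t. \tag{6}$$
It follows that $[e_t]\le C\epsilon_t$ and, since $1-a<\theta$, that $[f_t]\le C\epsilon_t$.

Write $y_t=x_t+f_t+w_t$. Then $w_0=0$ and
$$w_t=(1-a)w_{t-1}+a\big(\sigma(h_t+e_t)-\sigma(h_t)-D_te_t\big).$$
Each coordinate of the last bracket is at most $Ke_{t,i}^2/2$ in absolute value. By (6) and $1-a<\theta^2$, we get $[w_t]\le C\epsilon_t^2$.

The argument of $p_{\epsilon_t}$ in the density of $m$ equals $\epsilon_t\xi_t+v_t$, where
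$$v_0=x_0-x_T-f_T-w_T$$
and, for $t\ge1$,
$$v_t=-gWw_{t-1}+(g-\hat g)Wy_{t-1}+B(u_t-\hat u_t).$$
Thus $[v_t]\le C\epsilon_t^2$ for $0\le t\le T$. For $t=0$ this uses the hypothesis on the pair and $\epsilon_T\le\epsilon^2$. Now
$$\log\frac{d\nu}{dm}=N\sum_{j,t}\Big(\frac{\langle\xi_t^j,v_t^j\rangle}{\epsilon_t}+\frac{|v_t^j|^2}{2\epsilon_t^2}\Big),$$
so the Cauchy–Schwarz inequality gives
$$\mathbb E\Big|\log\frac{d\nu}{dm}\Big|\le CN\sum_t\epsilon_t\le C\epsilon N .$$

The columns of $Y-X$ are $f_{t-1}+w_{t-1}$, and those of $Z-gWX$ are $e_t+B(u_t-\hat u_t)$. So $|Y-X|_F+|Z-gWX|_F$ has mean at most $C\epsilon$. By Markov's inequality, for large $C_1$, the set of $\omega\in\mathcal G$ with $d\nu/dm\le e^{C_1\epsilon N}$ has $\nu$-measure at least $1/2$. This proves (5).

*Step 3: stretching has little mass.* Let
$$Q=\hat g^2Y^\top Y/N+\Lambda,$$
where $\Lambda$ is diagonal with entry $\epsilon_t^2$ at $(t,j)$. Put $\Gamma=3(C_1+2+2/a)\epsilon$. Let $\mathcal B$ be the set of $\omega$ with $|y_0^1|,|y_0^2|\le1+C_1$ for which
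$$|Z\Pi|_F\le\frac\theta\rho\Big(\|Q^{1/2}\Pi\|_F+\sqrt\Gamma\,\|Q^{1/2}\Pi\|\Big) \tag{7}$$
fails for some orthogonal projection $\Pi$. The set $\mathcal B$ does not depend on $W$.

On $\mathcal B$, the matrix $Q$ lies in a compact set of positive definite matrices that is independent of $N$. Apply Lemma 3(ii) with $\kappa T\le\epsilon$ and $1+\kappa\le(\theta/\rho)^2$. Let $n_0$ be the number of matrices $\hat Q$.

Call an $N\times2T$ matrix *tame* if it equals $O+O'$ with $|O|_{\rm op}\le1$ and $|O'|_F\le\sqrt\Gamma$. If $Z\hat Q^{-1/2}$ is tame for the $\hat Q$ assigned to $Q$, then
$$|Z\Pi|_F\le\|\hat Q^{1/2}\Pi\|_F+\sqrt\Gamma\,\|\hat Q^{1/2}\Pi\|,$$
and (7) holds for all $\Pi$.

Under $\gamma_{\hat Q}$, the matrix $\Xi=Z\hat Q^{-1/2}$ is standard Gaussian. Its Frobenius distance from $\{\|O\|\le\sqrt N\}$ is a $1$-Lipschitz function of $\Xi$. This distance is at most $\sqrt{2T}(\|\Xi\|-\sqrt N)_+$, whose mean is bounded in $N$. So for large $N$, the matrix $\Xi$ fails to be tame with probability at most $e^{-\Gamma N/3}$.

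By Lemma 3,
$$\mathbb E\,m(\mathcal B)\le e^{\epsilon N}\sum_{\hat Q}\int \mathbf 1\{Z\hat Q^{-1/2}\text{ is not tame}\}\,\gamma_{\hat Q}(Z)\prod_jp_{\epsilon_0}(y_0^j-y_T^j)\,d\omega .$$
For fixed $z$, the vector $y_T^j$ equals $(1-a)^Ty_0^j$ plus a constant. Integrating over $y_0^1,y_0^2$ therefore gives the factor
$$(1-(1-a)^T)^{-2N}\le e^{2\epsilon N/a}.$$
Integrating next over $Z$ gives $\mathbb E\,m(\mathcal B)\le n_0e^{-(C_1+1)\epsilon N}$. Hence $m(\mathcal B)<\frac12e^{-C_1\epsilon N}$ with overwhelming probability.

*Step 4: conclusion.* On the events of Steps 2 and 3, every pair has some $\omega\in\mathcal G\setminus\mathcal B$. Points of $\mathcal G$ have $|y_0^j|\le1+C_1$, so this $\omega$ satisfies (7). Since $\operatorname{tr}\Lambda\le C\epsilon^2$ and $|Y-X|_F\le C_1\epsilon$,
$$\|Q^{1/2}\Pi\|_F\le\rho|X\Pi|_F+C\epsilon,\qquad \|Q^{1/2}\Pi\|\le\rho|X\Pi|_{\rm op}+C\epsilon .$$
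Together with $|Z-gWX|_F\le C_1\epsilon$, this gives (4). ∎

Next we show that the two members of a pair must approach each other.

**Lemma 5.** *For every $\eta>0$ there is $T_0$, independent of $N$, such that with overwhelming probability every pair satisfies $|x_t^1-x_t^2|\le\eta$ for some $0\le t\le T_0$.*

*Proof.* Suppose $y_t=(1-a)y_{t-1}+az_t$, and let $\pi$ be a seminorm. By convexity, $\pi(y_t)^2\le(1-a)\pi(y_{t-1})^2+a\pi(z_t)^2$. Summing over $t$ gives
$$\sum_{t=0}^{T-1}\pi(y_t)^2\le\sum_{t=1}^T\pi(z_t)^2+\frac{\pi(y_0)^2-\pi(y_T)^2}a. \tag{8}$$

*Step 1: every pair nearly returns.* Fix $\delta\in(0,1)$ and an integer $\ell$. Let $T\ge\delta^{-2}$, and assume that $\|W\|\le3$ and that (4) holds with $\epsilon=1$. For a pair, define
$$\tau_k^2=\min_{\dim E\le k}\ \frac1T\sum_{j=1}^2\sum_{t=0}^{T-1}\operatorname{dist}(x_t^j,E)^2,$$
where $E$ ranges over linear subspaces and distances are measured in $|\cdot|$.

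Let $k\ge\delta^{-2}$. The minimum is attained by the span $E$ of the top $k$ left singular vectors of $X$. Writing $P_E$ for the projection onto $E$, we have $(I-P_E)X=X\Pi$ for an orthogonal projection $\Pi$. Moreover,
$$|X\Pi|_F=\sqrt T\,\tau_k,\qquad |X\Pi|^2_{\rm op}\le |X|_F^2/k\le2T\delta^2 .$$
By (4),
$$|gW(I-P_E)X|_F\le\sqrt T\,(\theta\tau_k+C\delta).$$

The set $\{gWy+Bu:y\in E,\ |y|\le1,\ u\in U\}$ has a $\delta$-net with at most $k'$ points, where $k'\ge k$ depends only on $k,\delta,p,R$. Let $E'$ be the span of the images of these points under $\sigma$. Since $\sigma$ is $1$-Lipschitz,
$$\operatorname{dist}(\sigma(h_t^j),E')\le\delta+|gW(I-P_E)x_{t-1}^j| .$$
Apply (8) with $\pi=\operatorname{dist}(\cdot,E')$ to obtain
$$\tau_{k'}\le\theta\tau_k+C\delta .$$

Start from $k=\lceil\delta^{-2}\rceil$, where $\tau_k\le\sqrt2$, and iterate $\lceil\log\delta/\log\theta\rceil$ times. We reach a number $k_*$, independent of $T$ and $N$, with $\tau_{k_*}\le C\delta$.

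Thus for at least $T/2$ values of $t$, both $x_t^1$ and $x_t^2$ lie within $C\delta$ of the unit ball of one subspace of dimension at most $k_*$. This ball has a $\delta$-net with at most $(3/\delta)^{k_*}$ points. If $T>2\ell(3/\delta)^{2k_*}$, more than $\ell$ of these times share the same two nearest net points. So there are $t<t'\le T$ with
$$t'-t\ge\ell,\qquad |x_t^j-x_{t'}^j|\le C\delta\quad(j=1,2). \tag{9}$$

*Step 2: a pair that nearly returns is close.* Consider a pair that satisfies the hypothesis and the conclusion of Lemma 4 for some $\epsilon$ and $T$. Put $\Delta_t=x_t^1-x_t^2$. Let $\Pi$ project onto the vectors of $\mathbb R^{2T}$ that change sign when the two values of $j$ are exchanged. Then
$$|X\Pi|_F^2=\frac12\sum_{t=0}^{T-1}|\Delta_t|^2,\qquad |gWX\Pi|_F^2=\frac12\sum_{t=1}^T|h_t^1-h_t^2|^2 .$$
Apply (8) to $\Delta_t$, noting that $|\Delta_0|^2-|\Delta_T|^2\le16\epsilon^2$. Then apply (4). This gives
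$$|X\Pi|_F\le|gWX\Pi|_F+C\epsilon\le(\theta+C_0\sqrt\epsilon)|X\Pi|_F+C\sqrt\epsilon .$$
If $C_0\sqrt\epsilon\le(1-\theta)/2$, it follows that $|\Delta_0|\le C\sqrt\epsilon$.

*Step 3: choice of parameters.* Choose $\epsilon$ so small that Step 2 gives $|\Delta_0|\le\eta$. Choose $\ell\ge1$ with $\theta^\ell\le\epsilon$, and then $\delta$ so that the bound in (9) is at most $2\epsilon^2$. Finally, take $T_0$ large enough for Step 1.

With overwhelming probability, Lemma 4 holds for the parameters $(1,T_0)$ and for all $(\epsilon,T)$ with $\ell\le T\le T_0$. For any pair, apply Step 2 to the interval $[t,t']$ from (9). ∎

The last ingredient is local. For a given input and gain, let $x^\circ$ be the trajectory with $x_0^\circ=0$, and let $h^\circ$ be its preactivations.

**Lemma 6.** *Let $\rho_a<r_1<1$. There are $L$ and $\eta>0$ such that, for each fixed $T$, the following holds with overwhelming probability. For all $g\le\rho$, all inputs, all $t\le T$ and all states $x$ with $|x-x_t^\circ|\le\eta$, the map $x_t\mapsto x_{t+L}$ has Jacobian of norm at most $r_1^L$ at $x$.*

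*Proof.* Put $s=(r_1-\rho_a)/3$, and choose $L$ with $(4/s)(\rho_a+2s)^L\le r_1^L/2$. The Jacobian has the form
$$P=J_L\cdots J_1,\qquad J_k=(1-a)I+agD_kW,\qquad D_k=\operatorname{diag}\sigma'(h_{t+k}),$$
where $h$ denotes the preactivations of the trajectory started from $x$ at time $t$.

First consider a product $\hat P=\hat J_L\cdots\hat J_1$ of this form, with a fixed gain $\hat g\le\rho$. Suppose that its diagonal factors have entries in $[-1,1]$ and are determined by the images under $W$ of at most $T+L$ adaptive vectors. Let $\xi$ be an independent standard Gaussian vector. Appending $\xi,\hat J_1\xi,\dots,\hat J_{L-1}\cdots\hat J_1\xi$ keeps the sequence adaptive. By Lemma 1, for large $N$,
$$\mathbb P\big(|\hat P\xi|>(\rho_a+2s)^L|\xi|\big)\le e^{-Ns^2/2}.$$

Given $W$, let $v$ be a top right singular unit vector of $\hat P$. For large $N$, the event $\{v\cdot\xi\ge s\sqrt N/2,\ |\xi|\le2\}$ has conditional probability at least $e^{-Ns^2/4}$. On this event, $|\hat P\xi|\ge(s/4)\|\hat P\|\,|\xi|$. Therefore
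$$\mathbb P\big(\|\hat P\|>r_1^L/2\big)\le e^{-Ns^2/4}. \tag{10}$$

We now approximate $P$ by such products on the event $\|W\|\le3$. Choose $\delta>0$ with $2L3^L\delta\le r_1^L/2$. Changing $g$ and the entries of the $D_k$ by at most $\delta$ changes $P$ by at most $r_1^L/2$.

Given $\eta$, choose a finite net of gains and inputs up to time $T+L$, of size independent of $N$. Make it fine enough that the nearest element has $|g-\hat g|\le\delta$, and that its preactivations from the zero state satisfy $|h_k^\circ-\hat h_k^\circ|\le\eta$ for $k\le T+L$. Then
$$|h_{t+k}-\hat h^\circ_{t+k}|\le2\cdot3^L\eta\qquad(1\le k\le L).$$
So $D_k$ differs from $\operatorname{diag}\sigma'(\hat h^\circ_{t+k})$ by more than $\delta$ in at most $(2K3^L\eta/\delta)^2N$ entries. Obtain $\hat D_k$ from the latter matrix by replacing those entries with points of $\delta\mathbb Z\cap[-1,1]$ within $\delta$ of the entries of $D_k$.

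If $\eta$ is small in terms of $L,\delta,K,s$, there are at most $e^{Ns^2/8}$ choices for the positions and values of all replacements. This condition on $\eta$ does not involve $T$. For each fixed choice, net element and $t$, the $\hat D_k$ are determined by the images of the adaptive vectors $\hat x_0^\circ,\dots,\hat x^\circ_{t+L-1}$. So (10) applies, and a union bound proves the lemma. ∎

**Proof of Theorem 1.** Fix $r_1\in(\rho_a,r)$. Take $L$ and $\eta$ from Lemma 6, and then $T_0$ from Lemma 5. Choose $T\ge T_0+L$ with
$$3^{T_0+L}\,r_1^{\,T-T_0-L}\le r^T .$$
Assume the events of both lemmas, and $\|W\|\le3$.

Any trajectory $x$ satisfies $|x_t-x_t^\circ|\le\eta$ at some time $t\le T_0$. Lemma 6 applies along the segment from $x_t^\circ$ to $x_t$, so $|x_{t+L}-x_{t+L}^\circ|\le\eta$. By induction, it applies at the times $t,t+L,t+2L,\dots$ up to $T$.

Each single step has Jacobian of norm at most $3$. By the chain rule and the choice of $T$, the map $x_0\mapsto x_T$ has Jacobian of norm at most $r^T$ on the whole cube. It is therefore $r^T$-Lipschitz, for every input. Composing blocks of length $T$ gives the stated bound with $C=(3/r)^T$.

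Given a left-infinite input, the trajectories started from zero at time $-n$ converge as $n\to\infty$. The bound shows that their limit is the only solution in the cube. ∎

## Appendix C. Proof of Universality

For a suitable $R$, the matrix $B=[A,b]$ satisfies our assumption with probability tending to one. Let $x^{(T)}(u)$ be the state at time $0$ when the reservoir starts from zero at time $-T$. Apply Theorem 1, changing one input at a time for the second bound. With probability tending to one, for all $u,u'$ and $T$,
$$|x(u)-x^{(T)}(u)|\le Cr^T,\qquad |x(u)-x(u')|\le C\sum_{j\ge0}r^j\|u_{-j}-u'_{-j}\|_\infty . \tag{11}$$

*Step 1: the limiting kernel.* Let $(Su)_t=u_{t-1}$. Define $k_0=0$ and $k_{T+1}(u,u')=\mathbb E\,\sigma(H_u)\sigma(H_{u'})$, where $H$ is a centred Gaussian process with covariance
$$g^2k_T(Su,Su')+\alpha^2u_0\cdot u_0'+\beta^2 .$$
We claim that $\langle x^{(T)}(u),x^{(T)}(u')\rangle\to k_T(u,u')$ in probability.

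The $2T$ states multiplied by $W$ in the two runs are adaptive, with auxiliary variable $(A,b)$. By Lemma 1, each such state $x$ satisfies $gWx=\Xi c(x)$. Here $c(x)$ lies in the unit ball of $\mathbb R^{2T}$, and $c(x)\cdot c(x')=g^2\langle x,x'\rangle$.

The rows of $(\Xi,A,b)$ are independent and identically distributed. So the law of large numbers holds for
$$\langle\sigma(\Xi c+Av+b),\ \sigma(\Xi c'+Av'+b)\rangle .$$
It holds uniformly for bounded $c,c',v,v'$, since $\sigma$ is bounded and Lipschitz. The limit is a continuous function of the covariance matrix of the two arguments. Induction over the time steps proves the claim.

By (11), the kernels $k_T$ converge uniformly to a continuous positive semidefinite kernel $k$, and $\langle x(u),x(u')\rangle\to k(u,u')$ in probability. By (11) and compactness of $\mathcal U$, this convergence is uniform in $(u,u')$.

Choose a continuous map $\psi:\mathcal U\to\ell^2$ with
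$$\psi(u)\cdot\psi(u')=g^2k(Su,Su')+\alpha^2u_0\cdot u_0' .$$
Passing to the limit in the recursion gives
$$k(u,u')=\mathbb E\,\sigma(H_u)\sigma(H_{u'}),\qquad H_u=\beta\zeta_0+\sum_{i\ge1}\psi_i(u)\zeta_i,$$
where the $\zeta_i$ are independent standard Gaussian variables.

*Step 2: $\psi$ is injective.* We have
$$\|\psi(u)-\psi(u')\|^2=g^2\,\mathbb E\big(\sigma(H_{Su})-\sigma(H_{Su'})\big)^2+\alpha^2\|u_0-u_0'\|^2 .$$
Suppose this vanishes. Then $u_0=u_0'$, and $\sigma(H_{Su})=\sigma(H_{Su'})$ almost surely.

If $\psi(Su)\ne\psi(Su')$, the vectors $(\beta,\psi(Su))$ and $(\beta,\psi(Su'))$ are linearly independent. Then $(H_{Su},H_{Su'})$ has full support in $\mathbb R^2$, which would make $\sigma$ constant. So $\psi(Su)=\psi(Su')$, and induction gives $u=u'$.

*Step 3: $k$ is universal.* By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\nu$ annihilating every $k(u,\cdot)$ is zero. For such a measure,
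$$\mathbb E\Big(\int\sigma(H_u)\,d\nu(u)\Big)^2=\iint k\,d\nu\,d\nu=0 .$$

The series for $H$ converges in mean square in $L^2(|\nu|)$. The support of its law contains $w_0+w\cdot\psi$ for every $w_0\in\mathbb R$ and every finitely supported $w$. Indeed, any finite set of the $\zeta_i$ has full support, and a remote tail of the series is independent of the earlier terms and small with positive probability.

The functional $h\mapsto\int\sigma(h)\,d\nu$ is continuous on $L^2(|\nu|)$ and vanishes almost surely at $H$. So it vanishes on the support, and
$$\int\sigma(w_0+w\cdot\psi)\,d\nu=0$$
for all such $w_0,w$.

The function $\sigma$ is continuous and is not a polynomial. By Leshno et al. (1993), the functions $s\mapsto\sigma(\lambda s+w_0)$ span a dense subspace of $C(I)$ for every compact interval $I$. So $\nu$ annihilates each function $e^{w\cdot\psi}$. These functions span an algebra that contains the constants and, by Step 2, separates points. The Stone–Weierstrass theorem gives $\nu=0$.

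*Step 4: the readout.* By Step 3, there are finitely many $c_j\in\mathbb R$ and $u^j\in\mathcal U$ with
$$\Big\|F-\sum_jc_jk(u^j,\cdot)\Big\|_\infty\le\epsilon/2 .$$
Take $w=N^{-1}\sum_jc_jx(u^j)$, so that $w\cdot x(u)=\sum_jc_j\langle x(u^j),x(u)\rangle$. By Step 1, this is uniformly within $\epsilon$ of $F$ with probability tending to one. Theorem 2 is proved. ∎

## Appendix D. Proof of the Instability Result

We first recall the standard link between equilibria and the echo state property.

**Lemma 7.** *If a tanh reservoir has the echo state property, then for each constant input it has an equilibrium whose Jacobian has spectral radius at most one.*

*Proof.* Let $\Phi$ be the state map. The compact sets $\Phi^t([-1,1]^N)$ decrease, and $\Phi$ maps their intersection onto itself. So each point of the intersection has a left-infinite past. The intersection is therefore a single point, which is an equilibrium in the interior of the cube.

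The diameters of these sets tend to zero. Together with continuity of $\Phi$, this makes the equilibrium Lyapunov stable. By the principle of linearized instability, its Jacobian has no eigenvalue of modulus greater than one. ∎

**Proof of Theorem 3.** Equilibria correspond to solutions of $h-gW\sigma(h)=b$. Put
$$D=\operatorname{diag}\sigma'(h),\qquad J(h)=I-gWD .$$
We show that every equilibrium has exponentially large $|\det J|$, while a stable equilibrium cannot.

*Step 1: a weighted count.* Let $\tau=(2+6g)^{-N}$ and
$$\varphi(h)=\int p_\tau(J(h)y)\,e^{-\|y\|^2/2}dy=\det(J^\top J+\tau^2I)^{-1/2}.$$
When $\|W\|\le3$, the singular values of $J$ are at most $1+3g$. Expanding the determinant then gives $\varphi(h)\ge((\det J)^2+1)^{-1/2}$.

By Sard's theorem, almost surely $\det J\ne0$ at every equilibrium. Apply the area formula in the variable $b$, and then Lemma 3(i). This gives
$$\mathbb E\sum_{\text{equilibria}}\frac{\varphi(h)}{|\det J(h)|}\le\mathcal I:=\iint\gamma_{Q(h,y)}([h,y])\,e^{-\|y\|^2/2}\,dh\,dy, \tag{12}$$
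where $Q(h,y)=g^2V^\top V/N+\operatorname{diag}(\beta^2,\tau^2)$ and $V=[\sigma(h),Dy]$.

*Step 2: $\mathcal I$ is exponentially small.* For a positive definite $2\times2$ matrix $\Sigma$, let $(H,G)\sim\mathcal N(0,\Sigma)$ and $z=(\sigma(H),\sigma'(H)G)^\top$. Define
$$\Psi(\Sigma)=g^2\,\mathbb E\,zz^\top+\operatorname{diag}(\beta^2,0),$$
and, for any symmetric $\Psi$,
$$\operatorname{def}(\Psi,\Sigma)=\max\big(|\Psi_{11}-\Sigma_{11}|,\ |\Psi_{12}-\Sigma_{12}|,\ \Psi_{22}-\Sigma_{22}\big).$$

We claim that $\operatorname{def}(\Psi(\Sigma),\Sigma)>0$. Suppose the first two terms vanish. Then $\Sigma_{11}=q$, the solution of (3), and
$$\Sigma_{12}=\Psi_{12}=\Sigma_{12}\,g^2\,\mathbb E[H\sigma(H)\sigma'(H)]/q .$$
For $\tanh$ we have $0\le s\,\sigma(s)\sigma'(s)\le\sigma(s)^2$. So the factor multiplying $\Sigma_{12}$ lies in $[0,1-\beta^2/q]$, and $\Sigma_{12}=0$. Then $H$ and $G$ are independent, and $\Psi_{22}=\chi\Sigma_{22}>\Sigma_{22}$. This proves the claim.

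Split the integral (12) according to the integer $j$ with $4^{j-1}<Q_{22}\le4^j$. Only $j$ with $2^j\ge\tau$ occur. Since $Q_{22}\le g^2|y|^2+1$, we have $e^{-\|y\|^2/2}\le\min(1,C2^{-j})$ on the $j$th part. These bounds sum to $O(N)$.

On the $j$th part, substitute $y=2^jv$. The measure $\gamma_Q([h,y])\,dh\,dy$ becomes $\gamma_{Q'}([h,v])\,dh\,dv$, where
$$Q'=\Psi_N+\operatorname{diag}(0,4^{-j}\tau^2).$$
Here $\Psi_N$ is defined like $\Psi$, with the expectation replaced by the average over the pairs $(h_i,v_i)$. We have
$$\beta^2\le Q'_{11}\le g^2+\beta^2,\qquad \tfrac14\le Q_{22}'\le1,\qquad \det Q'\ge\beta^2/4 .$$
So $Q'$, and every $\Sigma$ with $Q'\preceq\Sigma\preceq2Q'$, lie in one compact set $\mathcal Q$ of positive definite matrices, independent of $j$ and $N$.

By compactness, $\operatorname{def}(\Psi(\Sigma),\Sigma)\ge2\delta$ on $\mathcal Q$ for some $\delta>0$. The entries of $zz^\top$ are uniformly subexponential on $\mathcal Q$. By Bernstein's inequality, there is $c_0>0$ such that, for large $N$ and all $\Sigma\in\mathcal Q$, the event $\operatorname{def}(\Psi_N,\Sigma)\le\delta$ has $\gamma_\Sigma$-probability at most $e^{-c_0N}$.

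Apply Lemma 3(ii) to the possible values of $Q'$, with a small $\kappa\le\min(1,c_0/4)$. If $Q'\preceq\Sigma\preceq(1+\kappa)Q'$, then $\operatorname{def}(\Psi_N,\Sigma)\le C\kappa\le\delta$. Summing over the finitely many $\Sigma$ and over $j$ gives
$$\mathcal I\le O(N)\,e^{\kappa N}e^{-c_0N}\le e^{-c_0N/2}$$
for large $N$.

When $\|W\|\le3$, an equilibrium with $|\det J|\le e^{c_0N/8}$ contributes at least $e^{-c_0N/4}/\sqrt2$ to the sum in (12). By Markov's inequality, with overwhelming probability,
$$|\det J|>e^{c_0N/8}\quad\text{at every equilibrium.} \tag{13}$$

*Step 3: stable equilibria have small determinant.* The Jacobian at an equilibrium has the same eigenvalues as $M=(1-a)I+agWD$, and $I-M=aJ$. Suppose all these eigenvalues lie in the closed unit disc.

For $0<s<1$ and $|\lambda|\le1$,
$$|1-s\lambda|^2-s|1-\lambda|^2=(1-s)(1-s|\lambda|^2)\ge0 .$$
Consequently,
$$\frac1N\log|\det J|\le-\log a+\frac12\log\frac1s-\sum_{k\ge1}\frac{s^k}k\,\frac{\operatorname{tr}M^k}N .$$

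Fix $k_0$ and $\delta'>0$. By Lemma 2 and the binomial expansion, with overwhelming probability, $\operatorname{tr}M^k/N$ is within $\delta'$ of $(1-a)^k$ for all $k\le k_0$ and all $D$. For $k>k_0$ we use $|\operatorname{tr}M^k|\le N$. Thus
$$\frac1N\log|\det J|\le\log\frac{1-s(1-a)}a+\frac12\log\frac1s+2\sum_{k>k_0}\frac{s^k}k+k_0\delta' .$$

Choose $s$ close to $1$, then $k_0$ large, and then $\delta'$ small, so that the right side is less than $c_0/8$. This contradicts (13). Hence the Jacobian at every equilibrium has spectral radius greater than one, and Lemma 7 shows that the echo state property fails. ∎
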